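\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}_\alpha}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fr}{\mathrm{free}}

\title{On the exact risk and the efficiency of the banding estimator\\ for large covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Bunea showed that the banding estimator attains the operator-norm minimax rate over approximately banded covariance matrices. We sharpen their bound to a nonasymptotic inequality with optimal leading terms. This gives the exact asymptotic maximal risk and the optimal bandwidth in closed form. Banding is exactly minimax in the limit when $\log p$ is of larger order than the optimal bandwidth. When $\log p$ is of smaller order, it is strictly inefficient: an estimator that combines tapering with eigenvalue shrinkage has a smaller risk constant, which is within a factor $3/2$ of the minimax constant.
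\end{abstract}

\section{Introduction}

When many variables are observed in a natural order, their covariance matrix is commonly estimated by discarding or damping the sample covariances far from the diagonal. The available methods include banding \cite{BL}, tapering \cite{CZZ}, block thresholding \cite{CY} and convex banding \cite{BBX}. General masks are studied in \cite{LV,CGT}, and covariance operators in \cite{ACSW}. Several of these methods share the same rate of convergence, so rates alone cannot rank them or say how they should be tuned.

This paper asks what the operator-norm risk of banding is, constant included, and whether another estimator can do better. We work with the class of Bickel and Levina \cite{BL}, in the form used by Xiao and Bunea \cite{XB}:
\[
\CC=\Bigl\{\Sigma:\ \max_j\sum_{i:\,|i-j|\ge k}|\sigma_{ij}|\le M_1k^{-\alpha}\ \text{for all }k>0,\quad M_0^{-1}I\preceq\Sigma\preceq M_0I\Bigr\},
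\]
where $\alpha>0$, $M_0>1$ and $M_1>0$ are fixed. Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, and let $\hat\Sigma$ be their unbiased sample covariance matrix. The banding estimator with bandwidth $K$ is
\[
\hat\Sigma_K=(\hat\sigma_{ij}1_{|i-j|<K})_{1\le i,j\le p}.
\]

The main theorem of \cite{XB} is the bound
\begin{equation}\label{old}
\E\|\hat\Sigma_K-\Sigma\|^2\lesssim K^{-2\alpha}+\frac{K+\log p}{n}
\end{equation}
in operator norm, together with a version in probability. For $K\asymp n^{1/(2\alpha+1)}$ it matches the minimax rate of \cite{CZZ}. It has recently been extended to tensor data by Sun, Chen and Qiu \cite{SCQ}, and to data-driven bandwidths and dependent observations by Huang, Ing and Tsay \cite{HIT}. All these results hold up to unspecified constant factors. Sharp constants are known for eigenvalue shrinkage in spiked models of fixed rank \cite{DGJ,DF}, and for the approximation of a given random matrix by an operator from free probability \cite{BBvH,BrvH}. To our knowledge, no sharp constant has been obtained for the operator-norm risk over $\CC$.

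We make three contributions. First, we replace \eqref{old} by an inequality with sharp leading terms, and we exhibit least favourable covariance matrices. Second, we deduce the exact optimal bandwidth and its risk. Third, we show that banding is asymptotically minimax, constant included, if $n^{1/(2\alpha+1)}\ll\log p\ll n$, and that no bandwidth makes it so if $\log p\ll n^{1/(2\alpha+1)}\ll p$.

Section~\ref{sec:risk} contains the main result. Section~\ref{sec:eff} treats the bandwidth and efficiency, and Section~\ref{sec:num} evaluates the constants. The remaining proofs are in Sections~\ref{sec:pf} and~\ref{sec:pf3}, with auxiliary lemmas in the appendices.

\section{The maximal risk of banding is the edge of a deformed semicircle law}\label{sec:risk}

We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $\|A\|_{L^q}=(\E\|A\|^q)^{1/q}$, and $*$ for the Schur product. A matrix has bandwidth at most $K$ if its entries vanish for $|i-j|\ge K$, and $H_K=(1_{|i-j|<K})$. The letter $C$ denotes absolute constants, $C_\alpha$ denotes constants depending only on $\alpha$, and $a_n\sim b_n$ means $a_n/b_n\to1$. The maximal and minimax risks are
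\[
\RR(\tilde\Sigma)=\sup_{\mu,\ \Sigma\in\CC}\|\tilde\Sigma-\Sigma\|_{L^2},\qquad \RR^*=\inf_{\tilde\Sigma}\RR(\tilde\Sigma).
\]
Define
\[
b_K=M_1K^{-\alpha},\qquad s_K=M_0\sqrt{2K/n},\qquad
\Psi(b,s)=\inf_{z>b}\Bigl\{z+\frac{s^2z}{z^2-b^2}\Bigr\}.
\]
For $s>0$ the infimum is attained at $z^2=b^2+\frac{s}{2}\bigl(s+\sqrt{s^2+8b^2}\bigr)$. The function $\Psi$ is homogeneous of degree one, is nondecreasing in each argument, and satisfies $\max(b,2s)\le\Psi(b,s)\le b+2s$. It is the right edge of Pastur's law \cite{Pastur}, the free convolution of a semicircle law of variance $s^2$ with equal masses at $\pm b$.

\begin{theorem}\label{thm:up}
Let $n,p\ge2$, $K\ge1$, $x\ge0$ and $\Sigma\in\CC$. Put $\ell=2K+\log p+x$ and $\varepsilon(x)=C_\alpha\bigl(\ell^{-1/5}+\sqrt{\ell/n}\bigr)$. For a suitable constant $C_\alpha$,
\[
\PP\Biggl[\|\hat\Sigma_K-\Sigma\|>\{1+\varepsilon(x)\}\Biggl\{\Psi(b_K,s_K)+2M_0\sqrt{\frac{\log p+x}{n}}\Biggr\}\Biggr]\le e^{-x}
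\]
and
\[
\RR(\hat\Sigma_K)\le\{1+\varepsilon(0)\}\Biggl\{\Psi(b_K,s_K)+2M_0\sqrt{\frac{\log p}{n}}\Biggr\}.
\]
\end{theorem}

Neither of the two leading terms can be reduced.

\begin{theorem}\label{thm:low}
Let $n,p\to\infty$ with $\log p=o(n)$.
\begin{enumerate}
\item[(i)] If $K\to\infty$ and $K=o(\min(n,p))$, then $\RR(\hat\Sigma_K)\ge\{1-o(1)\}\Psi(b_K,s_K)$.
\item[(ii)] $\RR^*\ge\{2-o(1)\}M_0\sqrt{(\log p)/n}$.
\end{enumerate}
In particular, if $\log p=o(K)$ and $K=o(\min(n,p))$, then
\begin{equation}\label{exact}
\RR(\hat\Sigma_K)\sim\Psi\bigl(M_1K^{-\alpha},\,M_0\sqrt{2K/n}\bigr).
\end{equation}
\end{theorem}

\begin{rem}
When $K+\log p\lesssim n$, Theorem~\ref{thm:up} contains both assertions of \cite[Theorem 1]{XB}. Such a restriction is needed in \eqref{old}, as the case $\Sigma=I$, $K=p\gg n$ shows. Our proof uses $M_0$ only as an upper bound on $\|\Sigma\|$, so the probability bound also holds with $\|\Sigma\|$ in its place. When the two leading terms have the same order, our upper and lower bounds agree only within a factor $2+o(1)$.
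\end{rem}

Let us indicate why the argument of \cite{XB} cannot give \eqref{exact}. With $B=H_K*\Sigma-\Sigma$, the error is
\begin{equation}\label{dec}
\hat\Sigma_K-\Sigma=B+H_K*(\hat\Sigma-\Sigma),\qquad \|B\|\le b_K.
\end{equation}
In \cite{XB} the two terms are separated by the triangle inequality. The second is then cut into blocks, and each block is controlled on a net. Every one of these steps loses a constant factor. Even with the best constant for the second term, the result would be $b_K+2s_K$, whereas for instance $\Psi(1,1)=3\sqrt3/2<3$. We keep the two terms together and use the fact that their supports are disjoint.

Put $m=n-1$. Then $\hat\Sigma-\Sigma=\Sigma^{1/2}E\Sigma^{1/2}$, where $E=W/m-I$ and $W$ is a Wishart matrix with $m$ degrees of freedom and identity scale. Let $G$ denote a symmetric matrix whose entries on and above the diagonal are independent centred normal variables, with variance $2$ on the diagonal and $1$ off it. The first proposition replaces $E$ by $G/\sqrt m$ on the band. Its error is of second order even when $p$ is much larger than $n$.

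\begin{prop}\label{prop:couple}
For each $K$ there is a coupling of $E$ and $G$ such that
\[
\|V*(E-G/\sqrt m)\|_{L^q}\le Cq/n
\]
for all $q\ge2K+\log p$ and all deterministic symmetric $V$ with bandwidth at most $K$ and $|V_{ij}|\le1$.
\end{prop}

The second proposition solves the resulting Gaussian problem. When $2K$ divides $d$, let $P$ be the $d\times d$ permutation matrix that exchanges the two halves of each consecutive block of $2K$ indices. Thus $P=P^T$, $P^2=I$, and $P_{ij}\ne0$ only if $|i-j|=K$.

\begin{prop}\label{prop:gauss}
Let $B$ be a symmetric $d\times d$ matrix, $d\ge2$, with $H_K*B=0$ and $\|B\|\le b$. For $\nu>0$ put $\Xi=B+\nu H_K*G$ and $s=\nu\sqrt{2K}$.
\begin{enumerate}
\item[(a)] For every $u\ge0$,
\[
\PP\bigl\{\|\Xi\|>\Psi(b,s)+C\nu K^{1/4}(\log d)^{3/4}+2\nu\sqrt u\bigr\}\le e^{-u}.
\]
\item[(b)] If $B=bP$, $K\to\infty$ and $d/K\to\infty$, then $\E\|\Xi\|\ge\{1-o(1)\}\Psi(b,s)$, uniformly in $b$ and $\nu$.
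\end{enumerate}
\end{prop}

\begin{rem}
Proposition~\ref{prop:gauss} rests on the inequalities of Bandeira, Boedihardjo and van Handel \cite{BBvH}. Used with $d=p$, it would be sharp only for $K\gg\log^3p$. We apply it to submatrices of size polynomial in $\ell$, by averaging over shifted blocks as in the analysis of tapering in \cite{CZZ}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $y_0=\Psi(b_K,s_K)+2M_0\sqrt{(\log p+x)/n}$, $\nu=M_0/\sqrt m$ and $x'=x+2\log\ell$. We have
\begin{equation}\label{y0}
y_0\ge\max\bigl(b_K,\,2M_0\sqrt{\ell/n}\bigr),\qquad x'\le3\ell.
\end{equation}
With $B$ as in \eqref{dec}, put $\Xi'=B+M_0H_K*E$ and $\Xi=B+\nu H_K*G$.

\emph{Step 1: isotropic noise is the worst case.} In distribution, $\hat\Sigma=m^{-1}\sum_{k\le m}Y_kY_k^T$ with independent $Y_k\sim N(0,\Sigma)$. Take further independent vectors $Y_k'\sim N(0,M_0I-\Sigma)$. The matrix $m^{-1}\sum_k(Y_k+Y_k')(Y_k+Y_k')^T-M_0I$ has the law of $M_0E$, and its conditional mean given the $Y_k$ is $\hat\Sigma-\Sigma$. By Jensen's inequality,
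\begin{equation}\label{jensen}
\E(\|\hat\Sigma_K-\Sigma\|-y)_+^2\le\E(\|\Xi'\|-y)_+^2\qquad\text{for all }y\ge0.
\end{equation}
Proposition~\ref{prop:couple} with $q=3\ell$ and Markov's inequality show that, with probability at least $1-e^{-x'}$,
\[
\|\Xi'-\Xi\|\le CM_0\ell/n\le Cy_0\sqrt{\ell/n}.
\]

\emph{Step 2: localization.} Let $L=\lceil\ell^{2/\min(\alpha,1)}\rceil$, $d=KL$ and $F_{ij}=(1-|i-j|/d)_+$. There are $d$ partitions of $\mathbb Z$ into intervals of length $d$, and $F*\Xi$ is the average of the corresponding block-diagonal parts of $\Xi$. Hence $\|F*\Xi\|\le\max_J\|\Xi_J\|$, where $\Xi_J$ runs over the at most $p$ principal submatrices on intervals of length $\min(d,p)$.

Splitting each absolute row sum at $|i-j|=K\sqrt L$ gives
\[
\|B-F*B\|\le b_K(L^{-1/2}+L^{-\alpha/2})\le2y_0/\ell.
\]
On the band we have $0\le1-F_{ij}\le1/L$. Lemma~\ref{lem:net}(b) with $q=3\ell$ therefore shows that $\|\Xi-F*\Xi\|\le Cy_0/\ell$ with probability at least $1-e^{-x'}$.

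\emph{Step 3: the submatrices.} Apply Proposition~\ref{prop:gauss}(a) to each $\Xi_J$ with $u=\log p+x'$. Since $\log d\le C_\alpha\log\ell$, with probability at least $1-e^{-x'}$,
\[
\max_J\|\Xi_J\|\le\sqrt{n/m}\,y_0+C_\alpha\nu\ell^{3/10}\le(1+n^{-1}+C_\alpha\ell^{-1/5})y_0.
\]

\emph{Step 4: conclusion.} We have shown that $\PP(\|\Xi'\|>y)\le3e^{-x'}$ for
\[
y=\bigl\{1+C_\alpha\bigl(\ell^{-1/5}+\sqrt{\ell/n}\bigr)\bigr\}y_0,
\]
where we may take $C_\alpha\ge1$. Lemma~\ref{lem:net}(b) and \eqref{y0} give $\|\Xi'\|_{L^{2\ell}}\le Cy$. By \eqref{jensen}, H\"older's inequality and $x'\le3\ell$,
\[
\E(\|\hat\Sigma_K-\Sigma\|-y)_+^2\le Cy^2(3e^{-x'})^{1-1/\ell}\le Cy^2\ell^{-2}e^{-x}.
\]
Markov's inequality yields $\PP\{\|\hat\Sigma_K-\Sigma\|>(1+C/\ell)y\}\le e^{-x}$. For $x=0$, the triangle inequality in $L^2$ yields $\|\hat\Sigma_K-\Sigma\|_{L^2}\le(1+C/\ell)y$. Enlarging $C_\alpha$ finishes the proof.
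\end{proof}

The two propositions and Theorem~\ref{thm:low} are proved in Section~\ref{sec:pf}.

\section{Optimal bandwidth and efficiency}\label{sec:eff}

The natural units for the bandwidth and the risk are
\[
K_0=\Bigl(\frac{nM_1^2}{2M_0^2}\Bigr)^{1/(2\alpha+1)},\qquad \rho=M_1K_0^{-\alpha}=M_0\sqrt{2K_0/n}.
\]
The term $n^{-2\alpha/(2\alpha+1)}$ governs the minimax rate in the regime
\begin{equation}\label{regime}
n\to\infty,\qquad \log p=o(K_0),\qquad K_0=o(p).
\end{equation}

\begin{cor}\label{cor}
Under \eqref{regime}, $\min_K\RR(\hat\Sigma_K)\sim\kappa_\alpha\rho$, where
\[
\kappa_\alpha=(2\alpha+1)^{3/2}\bigl\{2^\alpha\alpha^{2\alpha}(\alpha+1)^{\alpha+1}\bigr\}^{-1/(2\alpha+1)}.
\]
A deterministic sequence of bandwidths attains this risk if and only if
\[
K\sim K^*=\Bigl(\frac{\alpha^2}{\alpha+1}\cdot\frac{nM_1^2}{M_0^2}\Bigr)^{1/(2\alpha+1)}.
\]
\end{cor}

\begin{proof}
Pass to a subsequence along which $K/K_0\to c\in[0,\infty]$. If $c=0$, take $\Sigma=I+\theta(e_1e_{K+1}^T+e_{K+1}e_1^T)$ with $\theta=\min(b_K,1-M_0^{-1})$. The error is at least $\theta\gg\rho$. If $c=\infty$, take $\Sigma=I$. The first row of the error has expected squared length at least $\min(K,p)/m\gg\rho^2$.

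Otherwise \eqref{exact} gives $\RR(\hat\Sigma_K)/\rho\to\Psi(b,s)$ with $b=c^{-\alpha}$ and $s^2=c$. For $z>b$ put $u=b/z$ and $y=s^2z/(z^2-b^2)$. Two applications of the weighted arithmetic--geometric mean inequality give
\[
1=bs^{2\alpha}=u(1-u^2)^\alpha\,y^\alpha z^{\alpha+1}
\le\frac{(2\alpha)^\alpha}{(2\alpha+1)^{\alpha+1/2}}\cdot\frac{\alpha^\alpha(\alpha+1)^{\alpha+1}}{(2\alpha+1)^{2\alpha+1}}\,(y+z)^{2\alpha+1}.
\]
This says that $y+z\ge\kappa_\alpha$. Equality holds exactly when $u^2=1/(2\alpha+1)$ and $y/z=\alpha/(\alpha+1)$. Some $z$ satisfies both conditions if and only if $c^{2\alpha+1}=s^2/b^2=2\alpha^2/(\alpha+1)$.
\end{proof}

We now compare banding with all estimators. Let $r_N(t)$ be the minimax squared-error risk for estimating $\theta\in[-t,t]$ from one $N(\theta,1)$ observation. It is known that $r_N(t)$ is the Bayes risk of a symmetric, finitely supported prior, that $r_N(t)\sim t^2$ as $t\to0$, that $r_N(t)\to1$ as $t\to\infty$, and that $r_N(1)=0.449\ldots$ \cite{CS,DLM}. Define
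\[
a=\Bigl\{\frac{2\alpha^2(\alpha+1)}{2\alpha+1}\Bigr\}^{1/(2\alpha+1)},\qquad
\omega_\alpha=(\alpha+1)a^{-\alpha},\qquad
\gamma_\alpha=\sup_{t>0}\,t^{-1/(2\alpha+1)}\sqrt{r_N(t)}.
\]
The facts just recalled show that $\gamma_\alpha>2/3$ for every $\alpha$, and that $\gamma_\alpha\to1$ as $\alpha\to0$ or $\alpha\to\infty$.

\begin{theorem}\label{thm:eff}
\begin{enumerate}
\item[(i)] If $K_0=o(\log p)$, $\log p=o(n)$ and $K\sim K^*$, then
\[
\RR(\hat\Sigma_K)\sim\RR^*\sim2M_0\sqrt{(\log p)/n}.
\]
\item[(ii)] Under \eqref{regime}, for every $\alpha>0$,
\[
\gamma_\alpha\omega_\alpha\le\liminf\RR^*/\rho\le\limsup\RR^*/\rho\le\omega_\alpha<\kappa_\alpha.
\]
\end{enumerate}
\end{theorem}

The estimator behind (ii) uses the following observation. Far from the diagonal, and after its few large entries are clipped, a matrix in $\CC$ locally has only a vanishing proportion of singular values of order $\rho$. Eigenvalue shrinkage can then halve the contribution of the noise.

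Fix a small $\delta\in(0,\min(1,a/2))$ and define, for $x\ge0$,
\[
f_0(x)=\min\{1,(a/x)^{\alpha+1}\},\qquad f=\frac{(f_0-\delta)_+}{1-\delta},\qquad g(x)=f(x)\min\{1,(x/\delta-1)_+\}.
\]
Both $f$ and $g$ are Lipschitz with compact support. Put
\[
T_{ij}=f\Bigl(\frac{|i-j|}{K_0}\Bigr),\qquad V_{ij}=g\Bigl(\frac{|i-j|}{K_0}\Bigr),\qquad D=\sum_{k\in\mathbb Z}g\Bigl(\frac{|k|}{K_0}\Bigr)^2,\qquad \bar s=\sqrt{D/m}.
\]
Let $\eta$ be the odd continuous function that vanishes on $[-2,2]$ and satisfies
\[
\eta(\theta+1/\theta)=\theta\min\{1,(\theta-1)/\delta\},\qquad\theta\ge1.
\]
The estimator is computed in four steps.
\begin{enumerate}
\item To remove boundary effects, append $p$ independent $N(0,1)$ coordinates at each end of every observation. The covariance matrix becomes $I\oplus\Sigma\oplus I$, which belongs to $\CC$ in dimension $3p$. The remaining steps use the extended data.
\item Let $K_1=\lceil K_0\rceil$. Clip the eigenvalues of $\hat\Sigma_{K_1}$ to $[M_0^{-1},M_0]$, and let $\hat R$ be the square root of the result.
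\item Let $\tau=\rho\{(\log p)/K_0\}^{1/4}$, and let $[\,\cdot\,]_\tau$ clip each entry of a matrix to $[-\tau,\tau]$. Put
\[
Y=V*[\hat\Sigma]_\tau,\qquad \hat A=\bar s\,\hat R\,\eta\bigl(\bar s^{-1}\hat R^{-1}Y\hat R^{-1}\bigr)\hat R,\qquad \check\Sigma=T*\hat\Sigma-Y+\hat A,
\]
where $\eta$ acts on eigenvalues.
\item If $\|\check\Sigma-\hat\Sigma_{K_1}\|\le(\omega_\alpha+5)\rho$, return the central $p\times p$ block of $\check\Sigma$. Otherwise return that of $\hat\Sigma_{K_1}$.
\end{enumerate}
Averaging over the appended coordinates removes the randomization without increasing the risk.

\begin{rem}
The function $\eta$ is a continuous version of the operator-norm shrinker for the spiked Wigner model in \cite{DF}; see also \cite{DGJ}. Outliers of band matrices under perturbations of fixed rank are studied in \cite{Au}. Here the rank is unbounded. The choice of $f_0$ and the form of $\gamma_\alpha$ follow the optimal recovery calculus of Donoho \cite{Donoho}, applied to a row sum of $\Sigma$. Both $K^*$ and $\check\Sigma$ depend on the parameters of the class.
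\end{rem}

\section{Numerical comparison}\label{sec:num}

Table~\ref{tab} evaluates the formulas of Section~\ref{sec:eff}. Its last column bounds the ratio of the minimax mean squared error to that of optimally tuned banding under \eqref{regime}. The ratio is below one half at $\alpha=1$. As $\alpha\to\infty$ we have $\kappa_\alpha\to2$, $\omega_\alpha\to1$ and $\gamma_\alpha\to1$, so the ratio tends to exactly $1/4$. For fixed $\alpha$ we do not determine the minimax constant itself.

\begin{table}[ht]
\centering
\caption{Optimal bandwidth and risk constants.}\label{tab}
\medskip
\begin{tabular}{|c|cccc|}
\hline
$\alpha$&$K^*/K_0$&$\kappa_\alpha$&$\omega_\alpha$&$\omega_\alpha^2/\kappa_\alpha^2$\\
\hline
0.1&0.035&1.669&1.535&0.85\\
0.5&0.577&2.482&1.917&0.60\\
1&1.000&2.598&1.817&0.49\\
2&1.217&2.517&1.602&0.40\\
5&1.213&2.319&1.335&0.33\\
\hline
\end{tabular}
\end{table}

\section{Proofs of Propositions~\ref{prop:couple} and~\ref{prop:gauss} and of Theorem~\ref{thm:low}}\label{sec:pf}

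\begin{proof}[Proof of Proposition~\ref{prop:couple}]
We use a martingale embedding, in the spirit of \cite{EMZ}. Let $\xi_1,\dots,\xi_p$ be independent standard Brownian motions in $\mathbb R^{m+2K}$, and let $\Pi$ be the orthogonal projection onto the first $m$ coordinates. Take $W_{ij}=\langle\Pi\xi_i(1),\Pi\xi_j(1)\rangle$. By It\^o's formula,
\[
mE=Y+Y^T,\qquad Y_{ij}=\int_0^1\langle\Pi\xi_i(t),d\xi_j(t)\rangle.
\]
Let $J_j=\{i:|i-j|<K\}$, and let $\Gamma_j(t)$ be the matrix with columns $\Pi\xi_i(t)$, $i\in J_j$. It has more rows than columns. It therefore has a measurable polar decomposition $\Gamma_j=U_jS_j$ with $S_j=(\Gamma_j^T\Gamma_j)^{1/2}$ and $U_j^TU_j=I$. By L\'evy's characterization, the processes $\beta_j=\int U_j^T\,d\xi_j$ are independent standard Brownian motions in $\mathbb R^{J_j}$. We have
\[
(Y_{ij})_{i\in J_j}=\int_0^1S_j\,d\beta_j,\qquad\text{and we define}\qquad (Y^0_{ij})_{i\in J_j}=\int_0^1\sqrt{mt}\,d\beta_j.
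\]
The variables $Y^0_{ij}$ are independent $N(0,m/2)$. So we may set $G=(Y^0+Y^{0\,T})/\sqrt m$ on the band and complete $G$ independently elsewhere.

For unit vectors $u,v$, put $u^{(j)}=(V_{ij}u_i)_{i\in J_j}$. Then
\[
u^T\{V*(Y-Y^0)\}v=\sum_jv_j\int_0^1\bigl\langle(S_j-\sqrt{mt}\,I)u^{(j)},d\beta_j\bigr\rangle.
\]
This is the terminal value of a continuous martingale with quadratic variation at most $\sum_jv_j^2\int_0^1\|S_j-\sqrt{mt}\,I\|^2dt$. The extreme singular value bounds for Gaussian matrices \cite[Theorem II.13]{DS} give
\[
\PP\bigl\{\|S_j(t)-\sqrt{mt}\,I\|>\sqrt t\,(\sqrt{2K}+y)\bigr\}\le2e^{-y^2/2}.
\]
(If $|J_j|>m$, the required bound on the smallest eigenvalue is trivial.) Thus $\|S_j(t)-\sqrt{mt}\,I\|_{L^q}\le C\sqrt q$.

For $q\ge2$, a continuous martingale $M$ with $M_0=0$ satisfies $\|M(1)\|_{L^q}\le C\sqrt q\,\|\langle M\rangle(1)^{1/2}\|_{L^q}$ \cite{BY}. Together with Minkowski's inequality in $L^{q/2}$, this bounds the $L^q$ norm of the bilinear form by $Cq$. Lemma~\ref{lem:net}(a) now gives $\|V*(Y-Y^0)\|_{L^q}\le Cq$. Add the transpose and divide by $m$.
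\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We use the notation of Lemma~\ref{lem:free}. For real symmetric $Z$,
\begin{equation}\label{S}
\SSS(Z)=\nu^2\,\E\{(H_K*G)Z(H_K*G)\}=\nu^2\Bigl\{\operatorname{diag}\Bigl(\sum_{j:|i-j|<K}Z_{jj}\Bigr)_i+H_K*Z\Bigr\}.
\end{equation}
Hence $\SSS(I)\preceq s^2I$ and $\SSS(B)=0$. Also $\|\operatorname{Cov}(\Xi)\|\le2\nu^2$, so that $\tilde v\le\sqrt2\,\nu K^{1/4}$. Finally, $\|\Xi\|$ is a $\sqrt2\,\nu$-Lipschitz function of independent standard normal variables.

(a) For $z>b$ and $|\lambda|\le b$ we have $(z-\lambda)^{-1}\le(z+\lambda)/(z^2-b^2)$. Take $Z=(zI\mp B)^{-1}$. Since $\SSS$ preserves the semidefinite order,
\[
Z^{-1}\pm B+\SSS(Z)\preceq zI+\frac{\SSS(zI\pm B)}{z^2-b^2}\preceq\Bigl(z+\frac{s^2z}{z^2-b^2}\Bigr)I.
\]
By \eqref{lehner}, $\|\Xi_\fr\|\le\Psi(b,s)$. The claim follows from \eqref{bbvh} and Gaussian concentration.

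(b) By homogeneity and passage to subsequences, we may assume that $b+s=1$ and $(b,s)\to(b_0,s_0)$. Then $\nu\to0$ and $\tilde v\to0$. Let $\MM_q=(\mathrm{id}\otimes\mathsf t)(\Xi_\fr^q)$. For fixed $q$, Gaussian concentration and \eqref{mom} give
\begin{equation}\label{lowmom}
\E\|\Xi\|\ge\|\Xi\|_{L^{2q}}-o(1)\ge(d^{-1}\tr\MM_{2q})^{1/2q}-o(1).
\end{equation}
Moments of a semicircular family are sums over noncrossing pairings. Sorting these by the partner of the first factor gives
\begin{equation}\label{rec}
\MM_0=I,\qquad\MM_{q+1}=bP\MM_q+\sum_{i+j=q-1}\SSS(\MM_i)\MM_j.
\end{equation}

Consider first the circular model, in which the band is defined by the distance on $\mathbb Z/d\mathbb Z$. There the analogue of \eqref{S} gives $\SSS(I)=s^2I$ and $\SSS(P)=0$. By \eqref{rec}, each $\MM_q$ is a linear combination of $I$ and $P$. Its diagonal entries all equal a polynomial $\mu_q(b,s)$ that does not depend on $K$ or $d$. The numbers $\mu_q(b,s)$ are the moments of a compactly supported law, namely the spectral distribution of the circular $\Xi_\fr$.

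The entry $(\MM_{2q})_{ii}$ is a sum over closed paths from $i$ with $2q$ steps of length at most $K$. It is therefore the same in the original and circular models for all but $4qK=o(d)$ indices $i$, and it is nonnegative for the others. Let $\lambda_+$ be the right edge of the law with moments $\mu_q(b_0,s_0)$. Letting $K\to\infty$ and then $q\to\infty$ in \eqref{lowmom}, we obtain $\liminf\E\|\Xi\|\ge\lambda_+$.

The Stieltjes transform $\mathsf g$ of this law is analytic on $(\lambda_+,\infty)$. Put $z(\lambda)=\lambda-s_0^2\mathsf g(\lambda)$. For large $\lambda$, \eqref{rec} says that $\sum_q\MM_q\lambda^{-q-1}=(zI-b_0P)^{-1}$ in the circular model with parameters $(b_0,s_0)$. Taking the trace gives
\[
\mathsf g=\frac{z}{z^2-b_0^2}.
\]
As $\lambda$ decreases in $(\lambda_+,\infty)$, this identity persists while $z>b_0$. Since $\mathsf g$ is finite, $z$ cannot reach the pole $b_0$. Hence $\lambda=z+s_0^2z/(z^2-b_0^2)\ge\Psi(b_0,s_0)$ for every $\lambda>\lambda_+$, and so $\lambda_+\ge\Psi(b_0,s_0)$. Finally, $\Psi(b_0,s_0)\ge\limsup\Psi(b,s)$ by the definition of $\Psi$ as an infimum.
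\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(i) Choose a multiple $d\le p$ of $2K$ with $d/K\to\infty$ and $\log d\le K$. Since $b_K\to0$, the matrix
\[
\Sigma=\{(M_0-b_K)I_d-b_KP\}\oplus M_0I_{p-d}
\]
belongs to $\CC$ for large $n$. The leading $d\times d$ block of $\hat\Sigma_K-\Sigma$ is $b_KP+H_K*(RER)$, where $E$ now has dimension $d$ and $\|R-\sqrt{M_0}\,I\|=O(b_K)$. By Lemma~\ref{lem:net}(b) and Proposition~\ref{prop:couple} with $q=3K$,
\[
\E\|H_K*(RER-M_0G/\sqrt m)\|=O\bigl(b_K\sqrt{K/n}+K/n\bigr)=o(s_K).
\]
Proposition~\ref{prop:gauss}(b) gives the claim.

(ii) Fix $\epsilon\in(0,1)$ and put $h=2(1-\epsilon)\sqrt{(\log p)/n}$. Let $\mu=0$, and let $\Sigma$ be diagonal with independent entries uniform on $\{M_0,(1-2h)M_0\}$. An estimate with error below $M_0h$ identifies all $p$ entries. This has probability at most $(1-\pi_n)^p$, where $\pi_n$ is the Bayes error for one entry. The Bayes test compares the sum of squares with a threshold. Whatever that threshold is,
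\[
2\pi_n\ge\min\bigl[\PP\{\chi_n^2/n\le1-h\},\ \PP\{(1-2h)\chi_n^2/n\ge1-h\}\bigr]=e^{-\{1+o(1)\}nh^2/4}.
\]
The last step is Cram\'er's moderate deviation theorem, which applies because $h\to0$ and $nh^2\to\infty$. Thus $\pi_n\ge p^{-(1-\epsilon)^2+o(1)}$ and $(1-\pi_n)^p\to0$. It follows that $\RR^*\ge\{1-o(1)\}M_0h$, and we let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{sec:pf3}

Part (i) follows from Theorems~\ref{thm:up} and~\ref{thm:low}(ii), since $\Psi(b_K,s_K)=O(\rho)=o\bigl(\sqrt{(\log p)/n}\bigr)$ there. For the strict inequality in (ii), note that
\[
(2\alpha+1)\log(\kappa_\alpha/\omega_\alpha)=(2\alpha+\tfrac32)\log(2\alpha+1)-(2\alpha+2)\log(\alpha+1).
\]
The right side vanishes at $\alpha=0$ and has derivative $2\log\frac{2\alpha+1}{\alpha+1}+\frac1{2\alpha+1}>0$. It remains to prove the two bounds on $\RR^*$.

\begin{proof}[Proof of the upper bound]
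Fix $\delta$ and an arbitrary sequence of matrices in $\CC$. Write $\Sigma$ for the extended $3p\times3p$ covariance matrix, and put $R=\Sigma^{1/2}$ and $A=V*[\Sigma]_\tau$. Then
\begin{equation}\label{four}
\check\Sigma-\Sigma=(T*\Sigma-\Sigma)+(T-V)*(\hat\Sigma-\Sigma)+\{V*(\hat\Sigma-\Sigma)+A-Y\}+(\hat A-A).
\end{equation}
We bound the four terms in turn.

\emph{First term.} Write $1-T_{ij}=\int_0^\infty1_{|i-j|\ge xK_0}\{-f'(x)\}\,dx$. Bounding the norm by the largest absolute row sum gives
\[
\|T*\Sigma-\Sigma\|\le\rho\int_0^\infty x^{-\alpha}\{-f'(x)\}\,dx=\rho\int_0^\infty\{1-f(x)\}\,\alpha x^{-\alpha-1}dx.
\]

\emph{Second term.} The mask $T-V$ has entries in $[0,1]$ and bandwidth at most $\lceil2\delta K_0\rceil$. By Lemma~\ref{lem:net}(b) with $q=5\delta K_0$, this term has norm at most $C\sqrt\delta\,\rho$ with probability tending to one.

\emph{Third term.} Let $\lambda=\max_{ij}|\hat\sigma_{ij}-\sigma_{ij}|$. By Bernstein's inequality, $\lambda=O_P\bigl(\sqrt{(\log p)/n}\bigr)=o_P(\tau)$. If $\lambda\le\tau/2$, an entry of this term vanishes unless $|i-j|\ge\delta K_0$ and $|\sigma_{ij}|>\tau/2$. Each row has at most $2\delta^{-\alpha}\rho/\tau$ such entries, and each has size at most $\lambda$. The norm is therefore $o_P(\rho)$.

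\emph{Fourth term.} For each $\epsilon>0$, the matrices $R$ and $R^{-1}$ are within $\epsilon$ of symmetric matrices $R_+$ and $R_-$ whose bandwidths are bounded independently of $n$. Indeed, approximate $x^{\pm1/2}$ by polynomials on $[M_0^{-1},M_0]$, and evaluate these at $H_h*\Sigma$ for a large fixed $h$. We claim that
\begin{equation}\label{comm}
\|V*(RER)-R(V*E)R\|=o_P(\rho).
\end{equation}
By Lemma~\ref{lem:net}(b), replacing $R$ by $R_+$ changes both matrices by $O(\epsilon\rho)$ in $L^1$. Write $R_+=\sum_kQ_k$, where $Q_k$ retains only the entries $(i,i+k)$. The number of terms is bounded, and
\[
V*(Q_kEQ_l^T)-Q_k(V*E)Q_l^T=V^{kl}*(Q_kEQ_l^T),\qquad V^{kl}_{ij}=V_{ij}-V_{i+k,j+l}.
\]
The mask $V^{kl}$ has bandwidth $O(K_0)$ and entries $O(1/K_0)$. By Lemma~\ref{lem:net}(b), this difference is $O_P(\rho/K_0)$. Letting $\epsilon\to0$ proves \eqref{comm}.

Put $N=V*G/\sqrt D$ and $A'=\bar s^{-1}R^{-1}AR^{-1}$. We have $M_0\bar s/\rho\to\|g\|_2\le\|f_0\|_2$, where the norms are those of $L^2(0,\infty)$. Also $\|A\|\le\delta^{-\alpha}\rho$, and $\|\hat R-R\|=o_P(1)$ by Theorem~\ref{thm:up}. The bound on the third term, \eqref{comm} and Proposition~\ref{prop:couple} now give
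\[
Z:=\bar s^{-1}\hat R^{-1}Y\hat R^{-1}=A'+N+o_P(1)\quad\text{in operator norm}.
\]
The matrix $A$ is supported on the central block, and each of its rows has squared length at most $\tau\delta^{-\alpha}\rho=o(\rho^2)$. Since $R_-$ has bounded bandwidth and respects the three blocks, $\bar s^{-1}R_-AR_-$ satisfies the hypotheses of Lemma~\ref{lem:iso}. It is within $O(\epsilon)$ of $A'$, so the conclusion of that lemma holds for $A'$ too. Applying Lemma~\ref{lem:shrink} along almost surely convergent subsequences gives $\|\eta(Z)-A'\|\le1+\delta+o_P(1)$. As $\|\hat R\|^2\le M_0$,
\[
\|\hat A-A\|\le\{(1+\delta)\|f_0\|_2+o_P(1)\}\rho.
\]

\emph{Conclusion.} By \eqref{four}, $\|\check\Sigma-\Sigma\|\le\{\omega(\delta)+o_P(1)\}\rho$, where $\omega(\delta)$ does not depend on the sequence $\Sigma$ and
\[
\lim_{\delta\to0}\omega(\delta)=\int_0^\infty(1-f_0)\,\alpha x^{-\alpha-1}dx+\|f_0\|_2
=\frac{\alpha+1}{2\alpha+1}a^{-\alpha}+\frac{2\alpha(\alpha+1)}{2\alpha+1}a^{-\alpha}=\omega_\alpha.
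\]
By Theorem~\ref{thm:up}, $\|\hat\Sigma_{K_1}-\Sigma\|\le3\rho$ with probability tending to one. So for small $\delta$, Step 4 of the construction selects $\check\Sigma$ with probability tending to one. The error of the output never exceeds $(\omega_\alpha+5)\rho+\|\hat\Sigma_{K_1}-\Sigma\|$, which is $O(\rho)$ in $L^4$ by Lemma~\ref{lem:net}(b). The bound in probability thus holds in $L^2$. Since the sequence was arbitrary, $\limsup\RR^*/\rho\le\omega(\delta)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
As in \cite{CZZ}, we attach one parameter to each row. Fix $t>0$ and $\epsilon\in(0,1)$, and let
\[
\varphi_t(x)=\alpha\max\bigl(x,\,at^{-2/(2\alpha+1)}\bigr)^{-\alpha-1}.
\]
Then $\int_0^\infty\varphi_t^2=t^2$, $\int_0^\infty\varphi_t=\omega_\alpha t^{2\alpha/(2\alpha+1)}$ and $\int_x^\infty\varphi_t\le x^{-\alpha}$. Put
\[
\varphi=(1-\epsilon)\varphi_t1_{(0,1/\epsilon]},\qquad \phi_{ij}=\frac{\rho}{2K_0}\varphi\Bigl(\frac{|i-j|}{K_0}\Bigr),\qquad r=2\max_i\sum_j\phi_{ij}=O(\rho).
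\]
Let $u_1,\dots,u_p\in[-1,1]$ be independent, with $tu_i$ drawn from the symmetric, finitely supported prior whose Bayes risk is $r_N(t)$. Take $\mu=0$ and
\[
\Sigma(u)=(M_0-r)I+\bigl(\phi_{ij}(u_i+u_j)\bigr)_{ij}.
\]

We first check that $\Sigma(u)\in\CC$ with probability tending to one. Its eigenvalues lie in $[M_0-2r,M_0]$. Since $|u_i+u_j|\le1+u_iu_j$,
\[
\sum_{j:|i-j|\ge k}\phi_{ij}|u_i+u_j|\le(1-\epsilon)M_1k^{-\alpha}+O(\rho/K_0)+\Bigl|\sum_{j:|i-j|\ge k}\phi_{ij}u_j\Bigr|.
\]
Because $\sum_j\phi_{ij}^2=O(1/n)$, Hoeffding's inequality shows that the last term is $O_P\bigl(\sqrt{(\log p)/n}\bigr)=o_P(\rho)$ uniformly in $i$ and $k$. Only $k\le K_0/\epsilon$ matters, and there the slack $\epsilon M_1k^{-\alpha}$ is at least $\epsilon^{1+\alpha}\rho$. This proves the assertion.

Replacing an estimate by $(M_0-r)I$ whenever it is farther than $2r$ from that matrix does not increase the loss at any $\Sigma(u)$. It also makes the squared loss at most $9r^2$. Hence $(\RR^*)^2$ is at least the Bayes risk minus $o(\rho^2)$.

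The $i$th row sum of $\Sigma(u)$ is $u_i\sum_j\phi_{ij}$ plus a function of $u_{-i}=(u_j)_{j\ne i}$. Applying the error matrix to the constant unit vector, we find that the Bayes risk is at least
\begin{equation}\label{bayes}
\frac1p\sum_i\Bigl(\sum_j\phi_{ij}\Bigr)^2\,\E\operatorname{Var}(u_i\mid X_1,\dots,X_n,u_{-i}).
\end{equation}
All but $o(p)$ indices $i$ are farther than $K_0/\epsilon$ from both ends. For these, $\sum_j\phi_{ij}\sim\rho\int\varphi$ and $n\sum_j\phi_{ij}^2/M_0^2\to t_\epsilon^2:=\int\varphi^2$.

Fix such an $i$ and fix $u_{-i}$. Then $\Sigma(u)=\Sigma_0+u_i(e_i\phi_i^T+\phi_ie_i^T)$, where $\phi_i=(\phi_{ij})_j$ is orthogonal to $e_i$ and $\|\Sigma_0-M_0I\|=O(\rho)$. After whitening by $\Sigma_0$, the data reduce to $n$ independent pairs of independent $N(0,1+u_i\lambda_\pm)$ variables, with $\sqrt n\,\lambda_\pm\to\pm t_\epsilon$. Under $u_i=0$, a Taylor expansion and the central limit theorem show that the likelihood ratios $\Lambda_w$ of the values $u_i=w$ converge jointly in law to $\exp(wt_\epsilon\zeta-w^2t_\epsilon^2/2)$, where $\zeta\sim N(0,1)$. This holds along every sequence of such $i$ and $u_{-i}$.

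If $\pi$ is the law of $u_i$, the expected posterior variance equals the expectation under $u_i=0$ of $\min_{|y|\le1}\sum_w\pi(w)\Lambda_w(w-y)^2$. This is a nonnegative continuous function of $(\Lambda_w)$. Apply Fatou's lemma as $n\to\infty$, and again as $\epsilon\to0$, when $t_\epsilon\to t$. The lower limit of the expected posterior variance is then at least $r_N(t)/t^2$. By \eqref{bayes},
\[
\liminf(\RR^*/\rho)^2\ge\omega_\alpha^2\,t^{4\alpha/(2\alpha+1)}\,r_N(t)/t^2=\omega_\alpha^2\,t^{-2/(2\alpha+1)}r_N(t).
\]
Take the supremum over $t$.
\end{proof}

\appendix
\section{Lemmas for Sections~\ref{sec:risk} and~\ref{sec:pf}}

The first lemma is a moment form of the block and net argument of \cite{XB}. We need it only for remainder terms.

\begin{lem}\label{lem:net}
Let $q\ge2K+\log p$.
\begin{enumerate}
\item[(a)] A random $p\times p$ matrix $A$ of bandwidth at most $K$ satisfies $\|A\|_{L^q}\le C\sup\|u^TAv\|_{L^q}$, where the supremum is over unit vectors $u,v$.
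\item[(b)] Let $V,A_1,A_2$ be deterministic, with $V$ of bandwidth at most $K$ and $|V_{ij}|\le1$. Then
\[
\|V*G\|_{L^q}\le C\sqrt q,\qquad\|V*(A_1EA_2)\|_{L^q}\le C\|A_1\|\,\|A_2\|\bigl(\sqrt{q/n}+q/n\bigr).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Cut the indices into intervals of length $K$, the last possibly shorter. Then $A$ is block tridiagonal, so $\|A\|$ is at most three times the largest norm of a block. The norm of a block is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^K$. Since $(3p\cdot81^K)^{1/q}\le C$, part (a) follows.

For (b), note that $u^T(V*Y)v=\tr(Q^TY)$ with $Q=V*uv^T$ and $\|Q\|_F\le1$. For $Y=G$ this is centred normal with variance at most $2$. For $Y=A_1EA_2$ it has the law of $m^{-1}\sum_{k\le m}\sum_i\lambda_i(\zeta_{ki}^2-1)$, with independent standard normal $\zeta_{ki}$ and $\sum_i\lambda_i^2\le\|A_1\|^2\|A_2\|^2$. Apply Bernstein's inequality and part (a).
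\end{proof}

The next lemma collects Corollary 2.2, Lemma 2.4 and Theorem 2.7 of \cite{BBvH}. Formula \eqref{lehner} is due to Lehner \cite{Lehner}.

\begin{lem}\label{lem:free}
Let $\Xi=A_0+\sum_{i\ge1}\zeta_iA_i$ be a finite sum, with real symmetric $d\times d$ matrices $A_i$, $d\ge2$, and independent standard normal $\zeta_i$. Let $\Xi_\fr=A_0\otimes1+\sum_{i\ge1}A_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family with trace $\mathsf t$. Put $\SSS(Z)=\sum_{i\ge1}A_iZA_i$ and $\tilde v^4=\|\SSS(I)\|\,\|\operatorname{Cov}(\Xi)\|$, where $\operatorname{Cov}(\Xi)$ is the covariance matrix of the $d^2$ entries. Then, for every integer $q\ge1$,
\begin{gather}
\E\|\Xi\|\le\|\Xi_\fr\|+C\tilde v(\log d)^{3/4},\label{bbvh}\\
\|\Xi_\fr\|=\max_\pm\,\inf_{Z\succ0}\lambda_{\max}\{Z^{-1}\pm A_0+\SSS(Z)\},\label{lehner}\\
\bigl|(d^{-1}\E\tr\Xi^{2q})^{1/2q}-\{d^{-1}(\tr\otimes\,\mathsf t)(\Xi_\fr^{2q})\}^{1/2q}\bigr|\le2q^{3/4}\tilde v.\label{mom}
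\end{gather}
\end{lem}

\section{Lemmas for Section~\ref{sec:pf3}}

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and let $c_k$ be its $k$th moment.

\begin{lem}\label{lem:iso}
Assume \eqref{regime}, and let $N=V*G/\sqrt D$ in dimension $3p$, with $V$ and $D$ as in Section~\ref{sec:eff}. Let $A$ be deterministic, symmetric and supported on the central block. Suppose that $A$ has bandwidth $O(K_0)$, norm $O(1)$ and largest Euclidean row length $o(1)$. Then
\[
\|N\|\le2+o_P(1),\qquad\|A(N^k-c_kI)A\|=o_P(1)\quad\text{for each }k\ge1.
\]
\end{lem}

\begin{proof}
By \cite[Theorem 1.1]{BvH}, a symmetric $d\times d$ matrix with independent $N(0,w_{ij}^2)$ entries on and above the diagonal has expected norm at most
\[
(2+\epsilon)\max_i\Bigl(\sum_jw_{ij}^2\Bigr)^{1/2}+C_\epsilon\max_{ij}|w_{ij}|\sqrt{\log d}
\]
for every $\epsilon>0$. Since $D\asymp K_0\gg\log p$, we get $\E\|N\|\le2+o(1)$. Gaussian concentration at scale $D^{-1/2}$ gives the first claim. For the Lipschitz function $h(x)=\max\{-3,\min(x,3)\}^k$, it also shows that $h(N)=N^k$ with probability tending to one, and that $\|\E h(N)-\E N^k\|\to0$.

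The law of $N$ is invariant under conjugation by diagonal sign matrices, so $\E N^k$ is diagonal. Since $K_0=o(p)$, a path of $k$ steps from a central index meets only rows whose variances sum to one. Each variance is $O(1/K_0)$. Wigner's count of closed paths therefore gives $(\E N^k)_{ii}=c_k+O(1/K_0)$ uniformly over central $i$.

The map $N\mapsto h(N)$ is Lipschitz in Frobenius norm. By Gaussian concentration, for each $\epsilon>0$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{iso}
\PP\bigl[|u^T\{h(N)-c_kI\}v|>\epsilon\bigr]\le2e^{-cK_0}
\end{equation}
for all unit vectors $u,v$ supported on the central indices.

The matrix $A(N^k-c_kI)A$ is block tridiagonal for a partition into intervals $J$ of length $O(K_0)$. Its blocks are $A_J^T(N^k-c_kI)A_{J'}$, where $A_J$ consists of the columns of $A$ indexed by $J$. We have $\|A_J\|_F^2=o(K_0)$. So the left singular vectors of $A_J$ with singular value above $\epsilon$ span a space of dimension $o(K_0)$, supported on the central indices. The projection $\Pi_J$ onto this space satisfies $\|A_J-\Pi_JA_J\|\le\epsilon$.

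Take a $1/4$-net of the unit sphere of each of these spaces. Together the nets have $e^{o(K_0)}$ points. By \eqref{iso} and a union bound, $\max_{J,J'}\|\Pi_J(N^k-c_kI)\Pi_{J'}\|\le2\epsilon$ with probability tending to one. Thus $\|A(N^k-c_kI)A\|=O(\epsilon)$ with probability tending to one, and $\epsilon$ is arbitrary.
\end{proof}

The relation between $A_n$ and $N_n$ in the last lemma is the one that Collins, Hasebe and Sakuma \cite{CHS} found between rotationally invariant matrices and matrices with discrete limiting spectrum.

\begin{lem}\label{lem:shrink}
Let $A_n,N_n,Z_n$ be symmetric matrices with $\sup_n\|A_n\|<\infty$, $\limsup\|N_n\|\le2$ and $\|Z_n-A_n-N_n\|\to0$. If $\|A_n(N_n^k-c_kI)A_n\|\to0$ for every $k$, then
\[
\limsup\|\eta(Z_n)-A_n\|\le1+\delta.
\]
\end{lem}

\begin{proof}
Bounded sequences of matrices, modulo those tending to zero in norm, form a $C^*$-algebra whose norm is the upper limit. Represent it faithfully on a Hilbert space, and let $\mathsf a$ and $\mathsf x$ be the images of $(A_n)$ and $(N_n)$. We must bound $\|\eta(\mathsf a+\mathsf x)-\mathsf a\|$. We know that $\|\mathsf x\|\le2$ and that $\mathsf a\,\pi(\mathsf x)\,\mathsf a=(\int\pi\,d\mu_{\rm sc})\,\mathsf a^2$ for every polynomial $\pi$.

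Let $\mathcal H_0$ be the closure of the range of $\mathsf a$. The last identity shows that $\pi\otimes h\mapsto\pi(\mathsf x)h$ extends to an isometry on $L^2(\mu_{\rm sc})\otimes\mathcal H_0$. Its range $\mathcal H_1$ contains $\mathcal H_0$ and is invariant under $\mathsf a$ and $\mathsf x$. On $\mathcal H_1^\perp$ we have $\mathsf a=0$ and $\eta(\mathsf x)=0$. On $\mathcal H_1$, the operators $\mathsf x$ and $\mathsf a$ act as $\mathsf J\otimes I$ and $e_0e_0^T\otimes\mathsf a|_{\mathcal H_0}$, where $\mathsf J$ is multiplication by the variable and $e_0$ is the constant function $1$. By the spectral theorem for $\mathsf a|_{\mathcal H_0}$, it suffices to show that
\[
\|\eta(\mathsf J+\theta e_0e_0^T)-\theta e_0e_0^T\|\le1+\delta\qquad\text{for all real }\theta.
\]

In the basis of Chebyshev polynomials of the second kind, $\mathsf J$ has ones next to the diagonal and zeros elsewhere. The essential spectrum of $\mathsf J+\theta e_0e_0^T$ is $[-2,2]$. Solving the eigenvector recurrence shows that there is no other spectrum if $|\theta|\le1$. If $|\theta|>1$, there is one further simple eigenvalue $\theta+1/\theta$. Its unit eigenvector $\psi$ is proportional to $(\theta^{-j})_{j\ge0}$, so $\langle\psi,e_0\rangle^2=1-\theta^{-2}$.

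If $|\theta|\le1$, the norm in question is $|\theta|$. If $1<|\theta|\le1+\delta$, we have a difference of two semidefinite operators of the same sign, each of norm at most $|\theta|$, so the norm is at most $1+\delta$. If $|\theta|>1+\delta$, the norm is
\[
|\theta|\,\|\psi\psi^T-e_0e_0^T\|=|\theta|\sqrt{1-\langle\psi,e_0\rangle^2}=1.\qedhere
\]
\end{proof}

\end{document}
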